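# A Short Proof of the Existence and Uniqueness Conditions for Mixed-Binary Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Bodur and Taylor associate a completely positive (CP) game with a mixed-binary quadratic game whose constraints satisfy a normalization assumption. Their existence theorem concerns nonempty compact strategy sets. It says that the CP game has a pure equilibrium, and that a CP equilibrium respecting the binary constraints solves the original game if each payoff is convex in the player's own strategy. We prove this without Burer's exactness theorem. We then prove their uniqueness theorem, which adds diagonal strict convexity and a regularity condition, without multipliers. We take the regularity condition to be the primal Slater condition, under Burer's standing assumption that the linear constraints bound the binary variables by one. These two conditions force the strategy sets to be convex, and the proof needs only this convexity. We also show that no weaker condition on the constraints suffices.

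## 1 Introduction

Convex games come with standard tools: fixed point theorems give equilibria, and monotonicity makes them unique. To bring these tools to mixed-binary quadratic (MBQ) games, Guo et al. (2021) replace each player's problem by the completely positive program (CPP) of Burer (2009). Their main result on games is a set of conditions for the existence and uniqueness of a pure-strategy Nash equilibrium (PNE), stated as their Theorems 6 and 7. That result is our subject; their separate results on pricing are not treated here. We use the numbering of the version of their paper that has the proofs in the main text.

The original argument rests on Burer's theorem that the CPP is an exact reformulation. It also uses a convex hull description of the lifted feasible set, several results that transfer optimal solutions, and a comparison of two conic Karush-Kuhn-Tucker (KKT) systems in an auxiliary game. All of these can be removed. Our contributions are as follows.

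(1) We prove the existence theorem under its original hypotheses: normalized constraints, nonempty compact strategy sets and, for the return to the MBQ game, payoffs convex in the own strategy and a CP equilibrium that respects the binary constraints. The Cauchy-Schwarz inequality $X\succeq xx^\top$ takes the place of exactness.

(2) We prove the uniqueness theorem, which also assumes diagonal strict convexity and a regularity condition. The original leaves that condition open and names Slater's condition as an instance. We observe that Slater's condition, with Burer's bound on the binary variables, makes the binary constraints redundant. Uniqueness then follows by adding two first-order inequalities, an argument valid for all convex strategy sets.

(3) We show that for any normalized, nonempty compact strategy sets, one of which is nonconvex, some payoffs satisfy all the other hypotheses and give two PNEs. Our proof therefore covers every regularity condition on the constraints for which the uniqueness theorem is true.

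Section 2 discusses earlier work. Section 3 proves two short lemmas, and Section 4 proves the theorems. Section 5, which the proofs do not use, examines the regularity condition.

## 2 Literature Review

Section 2.1 credits the ideas we take from conic optimization, and Section 2.2 those from game theory.

### 2.1 Copositive Programming

Burer (2009) proves exactness by decomposing each feasible matrix into lifted feasible points and lifted recession directions; see also Bomze and Jarre (2010). Our boundedness argument borrows only the elementary recession part of this idea. For bounded polyhedra, Cifuentes et al. (2023) prove its dual counterpart, the existence of a strictly copositive dual solution.

Burer also shows, by exhibiting null vectors, that his first formulation has no interior point. Lemma 2 applies this device to the reduced formulation used by Guo et al. (2021), and then examines what remains of the binary constraints. The inequality $X\succeq xx^\top$ is familiar from semidefinite relaxations.

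### 2.2 Convex Games and Integer Programming Games

Diagonal strict convexity is due to Rosen (1965). We use two classical arguments from variational inequalities: the projection proof of the existence theorem of Hartman and Stampacchia (1966), and the monotonicity proof of uniqueness. Both appear in Facchinei and Pang (2003).

Harks and Schwarz (2021) characterize the equilibria of nonconvex games through convex hulls and convex envelopes. Relating those objects to the CP constraints again calls for Burer's theorem. Gao et al. (2026) use CP programs for mixed equilibria of zero-sum bi-quadratic games. Sagratella (2016, Example 2.1) gives a strongly monotone integer game with four equilibria, so it is known that integrality can destroy uniqueness. Our construction in Section 5 uses the classical device of convexifying with $x_k^2-x_k$ (Hammer and Rubin, 1970).

Table 1 compares our proof with the original.

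**Table 1: Ingredients of the Two Proofs**

| Step | Guo et al. (2021) | This paper |
|---|---|---|
| Compactness of the lifted set | Burer's convex hull description | One recession direction |
| PNE of the CP game | Existence theorem for concave games | Brouwer's theorem |
| Return to the MBQ game | Exactness and the convex hull of optimal solutions | Cauchy-Schwarz |
| Uniqueness | Auxiliary game and two conic KKT systems | Lemma 2 and two first-order inequalities |

## 3 The CPP Reformulation

This section concerns a single player, so we omit the player index.

### 3.1 Preliminaries

The *completely positive cone* $\mathcal C^*$ consists of the finite sums of matrices $vv^\top$ with $v\in\mathbb R^l_+$. It is a closed convex cone in the space of symmetric matrices (Dür, 2010). Its members are positive semidefinite and entrywise nonnegative. Hence its interior points are positive definite and entrywise positive. We write $e_k$ for the $k$th unit vector.

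A strategy set $\mathcal X$, always assumed nonempty, is given by

$$
P=\{x\in\mathbb R^l_+ : a_j^\top x=b_j,\ j=1,\dots,m\},\qquad
\mathcal X=\{x\in P: x_k\in\{0,1\}\ \ \forall k\in\mathcal B\}.
$$

The normalization assumption of Guo et al. (2021) is

$$
\exists\, y\in\mathbb R^m:\qquad \alpha:=\sum_j y_ja_j\ge 0,\qquad \sum_j y_jb_j=1. \tag{A}
$$

It implies that $\alpha^\top x=1$ whenever $a_j^\top x=b_j$ for all $j$. The *lifted strategy set* $\mathcal X'$ consists of the pairs $(x,X)$ with $X\in\mathcal C^*$ and

$$
a_j^\top x=b_j,\quad a_j^\top Xa_j=b_j^2\quad \forall j,\qquad
x_k=X_{kk}\quad\forall k\in\mathcal B,\qquad x=X\alpha. \tag{1}
$$

*Slater's condition* holds if some $(x,X)\in\mathcal X'$ has $X\in\operatorname{int}(\mathcal C^*)$. Burer's standing assumption is

$$
z_k\le 1\qquad\forall z\in P,\ k\in\mathcal B. \tag{K}
$$

Guo et al. (2021) do not list (K) in their theorems. It is, however, a hypothesis of the reformulation they invoke, and they attend to it in both applications (their Sections 5.1 and 7.4). We need it only together with Slater's condition, where Example 1 shows that it cannot be omitted.

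### 3.2 Two Properties of the Lifted Set

**Lemma 1.** *Assume (A). If $z\in\mathcal X$, then $(z,zz^\top)\in\mathcal X'$. If $(x,X)\in\mathcal X'$, then $x\ge0$ and $X\succeq xx^\top$.*

*Proof.* The first claim follows by substitution in (1), using $\alpha^\top z=1$. For the second, $x=X\alpha\ge0$ and $\alpha^\top X\alpha=\alpha^\top x=1$. The Cauchy-Schwarz inequality for the semidefinite form $X$ gives $(w^\top x)^2=(w^\top X\alpha)^2\le w^\top Xw$ for every $w$. □

**Lemma 2.** *Assume (A), (K) and Slater's condition. Then $\mathcal X=P$, so $\mathcal X$ is convex.*

*Proof.* Take $(x,X)\in\mathcal X'$ with $X$ positive definite and entrywise positive. By (1),

$$
(a_j-b_j\alpha)^\top X(a_j-b_j\alpha)=b_j^2-2b_j^2+b_j^2=0 .
$$

Thus $a_j=b_j\alpha$ for all $j$, and $P=\{z\ge0:\alpha^\top z=1\}$.

Let $k\in\mathcal B$. The supremum of $z_k$ over $P$ is $1/\alpha_k$, or $+\infty$ if $\alpha_k=0$. Hence (K) gives $\alpha-e_k\ge0$. But $e_k^\top X(\alpha-e_k)=x_k-X_{kk}=0$, and the $k$th row of $X$ is positive, so $\alpha=e_k$. Therefore $z_k=1$ throughout $P$, and the binary constraint on $z_k$ is redundant. □

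## 4 Mixed-Binary Quadratic Games

An *MBQ game* has players $i=1,\dots,n$, each with a strategy set $\mathcal X_i$ as in Section 3.1. Player $i$ chooses $x_i\in\mathcal X_i$ to minimize a payoff $f_i(x)=f_i(x_i,x_{-i})$, a polynomial of degree at most two in the whole profile. Let $x_i^\top Q_ix_i$, with $Q_i$ symmetric, be the part of $f_i$ that is quadratic in $x_i$.

In the associated *CP game*, player $i$ chooses $(x_i,X_i)\in\mathcal X_i'$, and $x_i^\top Q_ix_i$ is replaced by $\operatorname{Tr}(Q_iX_i)$. The payoff becomes

$$
F_i(x_i,X_i,x_{-i})=f_i(x)+\operatorname{Tr}\big(Q_i(X_i-x_ix_i^\top)\big), \tag{2}
$$

which is affine in $(x_i,X_i)$. In either game, a PNE is a feasible profile at which no player can lower her payoff by deviating alone.

### 4.1 Existence of PNE

The following is Theorem 6 of Guo et al. (2021).

**Theorem 1.** (Existence) *Suppose that for every player $i$,*

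*(i) Assumption (A) holds, and*

*(ii) the nonempty set $\mathcal X_i$ is compact.*

*Then the CP game has a PNE. Suppose also that*

*(iii) $Q_i\succeq0$ for every $i$, and*

*(iv) some PNE $(x_i^*,X_i^*)_{i=1}^n$ of the CP game has $x^*_{ik}\in\{0,1\}$ for all $i$ and all $k\in\mathcal B_i$.*

*Then $x^*$ is a PNE of the MBQ game.*

*Proof.* Each lifted set $\mathcal X'$ is closed and convex, and it is nonempty by Lemma 1. Suppose it is unbounded. Since $x=X\alpha$, it contains a sequence with $\|X^\nu\|\to\infty$, and we may assume that $X^\nu/\|X^\nu\|\to D\in\mathcal C^*\setminus\{0\}$. On $\mathcal X'$ we have $a_j^\top Xa_j=b_j^2$. For $k\in\mathcal B$ we also have $X_{kk}=x_k\in[0,1]$, because $x_k=X_{kk}\ge x_k^2$ by Lemma 1. Hence $a_j^\top Da_j=0$ and $D_{kk}=0$.

Write $D$ as a sum of matrices $vv^\top$ with $v\ge0$, and take a summand with $v\ne0$. Then $a_j^\top v=0$ for all $j$, and $v_k=0$ for all $k\in\mathcal B$. So $z+sv\in\mathcal X$ for all $z\in\mathcal X$ and $s\ge0$, contradicting (ii).

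Thus $W=\prod_i\mathcal X_i'$ is nonempty, compact and convex. For $w\in W$, let $G(w)$ collect the gradients of the $F_i$ with respect to their own variables $(x_i,X_i)$, and let $\Pi$ be the Euclidean projection onto $W$. By Brouwer's theorem, the continuous self-map $w\mapsto\Pi(w-G(w))$ of $W$ has a fixed point $w^*$. The projection inequality gives $\langle G(w^*),w-w^*\rangle\ge0$ for all $w\in W$. When $w$ differs from $w^*$ only in player $i$'s variables, this inner product equals the change in $F_i$, since $F_i$ is affine in them. So $w^*$ is a PNE of the CP game.

Now assume (iii) and (iv). By (1), Lemma 1 and (iv), $x_i^*\in\mathcal X_i$. For every $z\in\mathcal X_i$,

$$
f_i(x^*)\ \le\ F_i(x_i^*,X_i^*,x_{-i}^*)\ \le\ F_i(z,zz^\top,x_{-i}^*)\ =\ f_i(z,x_{-i}^*).
$$

The first inequality follows from (2), because $Q_i$ and $X_i^*-x_i^*x_i^{*\top}$ are positive semidefinite. The second is the equilibrium property in the CP game. Hence $x^*$ is a PNE. □

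### 4.2 Uniqueness of PNE

Write $\nabla_i$ for the gradient with respect to $x_i$. The payoffs are *diagonally strictly convex* if all distinct feasible profiles $\hat x,\bar x$ satisfy

$$
\sum_{i=1}^n(\hat x_i-\bar x_i)^\top\big(\nabla_if_i(\hat x)-\nabla_if_i(\bar x)\big)>0. \tag{3}
$$

The following is Theorem 7 of Guo et al. (2021), with the regularity condition (v) made precise.

**Theorem 2.** (Uniqueness) *Suppose that (i)-(iv) hold, and that*

*(v) every player satisfies (K) and Slater's condition or, more generally, every $\mathcal X_i$ is convex, and*

*(vi) the payoffs are diagonally strictly convex.*

*Then the MBQ game has exactly one PNE.*

*Proof.* Theorem 1 gives a PNE, and every $\mathcal X_i$ is convex by (v) and Lemma 2. If $x$ is a PNE and $z\in\mathcal X_i$, then $x_i$ minimizes $f_i(\cdot,x_{-i})$ on the segment from $x_i$ to $z$. Therefore

$$
\nabla_if_i(x)^\top(z-x_i)\ge0 . \tag{4}
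$$

Given PNEs $\hat x$ and $\bar x$, apply (4) at $\hat x$ with $z=\bar x_i$, and at $\bar x$ with $z=\hat x_i$. Adding these inequalities over all $i$ shows that the sum in (3) is at most zero. Hence $\hat x=\bar x$. □

**Remark 1.** The original proof invokes regularity to obtain multipliers at each PNE $x$ (its system (36)). One could take the existence of those multipliers as the meaning of (v), and our proof covers this reading too. Write player $i$'s equations (1) as $h_r=0$, with $h_r$ affine. The system asks for scalars $\lambda_r$ and a matrix $\Omega$ that is copositive ($z^\top\Omega z\ge0$ for $z\ge0$), with

$$
\sum_r\lambda_r\nabla_{x_i}h_r=-\nabla_if_i(x),\qquad \sum_r\lambda_r\nabla_{X_i}h_r=\Omega,\qquad x_i^\top\Omega x_i=0 .
$$

For $z\in\mathcal X_i$, the affine function $\sum_r\lambda_rh_r$ vanishes at both $(z,zz^\top)$ and $(x_i,x_ix_i^\top)$. Subtracting gives $\nabla_if_i(x)^\top(z-x_i)=z^\top\Omega z\ge0$, which is (4).

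## 5 Scope of the Regularity Condition

Condition (v) is restrictive, since every binary coordinate is constant on a convex strategy set. We now show that the restriction belongs to the theorem itself.

**Proposition 1.** *Fix constraints satisfying (i) and (ii), and suppose that some $\mathcal X_i$ is not convex. Then there are payoffs satisfying (iii), (iv) and (vi) for which the MBQ game has at least two PNEs. For these payoffs, every player's CPP has zero duality gap and an attained dual optimum.*

*Proof.* Say $\mathcal X_1$ is not convex. If all its binary coordinates were constant, it would be a polyhedron. So there are $k\in\mathcal B_1$ and $u_1,v\in\mathcal X_1$ with $u_{1k}=0$ and $v_k=1$. Put $L_1=I-(v-u_1)e_k^\top$, so that $L_1u_1=L_1v=u_1$. For $i\ne1$, put $L_i=I$ and choose any $u_i\in\mathcal X_i$. Define

$$
f_1(x)=\|L_1x_1-u_1\|^2+x_{1k}^2-x_{1k},\qquad f_i(x)=\|x_i-u_i\|^2\quad(i\ne1).
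$$

These payoffs are nonnegative on feasible profiles, and they all vanish at $(u_1,u_{-1})$ and at $(v,u_{-1})$. Both profiles are therefore PNEs.

The matrix $Q_1=L_1^\top L_1+e_ke_k^\top$ is positive definite, because $d_k=0$ implies $L_1d=d$. The other $Q_i$ equal $I$. The sum in (3) is $2\sum_i(\hat x_i-\bar x_i)^\top Q_i(\hat x_i-\bar x_i)$, so (iii) and (vi) hold.

Let $\alpha^{(i)}$ be player $i$'s vector in (A), and put $M_i=L_i-u_i\alpha^{(i)\top}$. For every solution $(x_i,X_i)$ of (1) with $X_i$ symmetric,

$$
F_i=\operatorname{Tr}(L_iX_iL_i^\top)-2u_i^\top L_ix_i+\|u_i\|^2=\operatorname{Tr}(M_iX_iM_i^\top).
$$

Thus $F_i\ge0$ on $\mathcal X_i'$, with equality at $(u_i,u_iu_i^\top)$. This proves (iv).

Finally, $\Omega_i=M_i^\top M_i$ is copositive. The affine function $F_i-\operatorname{Tr}(\Omega_iX_i)$ vanishes on the nonempty solution set of (1), so it is a linear combination of the constraint functions $h_r$. The coefficients, together with $\Omega_i$, form a dual solution of value zero, which is the primal optimal value. □

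Consequently, given (i) and (ii), any condition on the constraints that can serve as (v) implies that all $\mathcal X_i$ are convex, and so falls under Theorem 2. The proposition also shows that strong duality for the players' CPPs cannot serve as (v). Two one-player examples settle two further readings.

**Example 1.** *Slater's condition without (K) is not enough.* Take the constraint $x_1+x_2=2$ with $\mathcal B=\{1\}$ and $\alpha=(1/2,1/2)^\top$. Then $\mathcal X=\{(0,2),(1,1)\}$. The pair

$$
x=\frac12\begin{pmatrix}1\\3\end{pmatrix},\qquad X=\frac12\begin{pmatrix}1&1\\1&5\end{pmatrix}
$$

satisfies (1), and $X$ is positive definite and entrywise positive. In order two, $\mathcal C^*$ is the cone of positive semidefinite nonnegative matrices (Dür, 2010), so Slater's condition holds. Proposition 1 nevertheless gives payoffs satisfying (iii), (iv) and (vi) with two PNEs.

**Example 2.** *An interior point of the dual is not enough, even with (K).* Take $x_1+x_2=1$, $\mathcal B=\{1,2\}$ and $f=x_1^2+x_2^2$. Then $F=1$ on $\mathcal X'$, and (K), (i)-(iv) and (vi) hold. Zero multipliers give the strictly copositive dual slack $I$. Yet both strategies are PNEs.

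This example also shows why we avoid the auxiliary game of the original proof, which minimizes $f$ over $\mathcal X'$. That problem has value $1/2$, attained at $x=(1/2,1/2)^\top$ and $X=I/2$, whereas the minimum over $\mathcal X$ is $1$. The two problems are therefore not equivalent in general.

## 6 Conclusion

The existence and uniqueness conditions of Guo et al. (2021) do not depend on the exactness of the CPP reformulation or on copositive duality. Existence under (i)-(iv) follows from $X\succeq xx^\top$, a recession direction and Brouwer's theorem. Uniqueness under (i)-(vi) is the classical monotonicity argument, because Slater's condition with (K) leaves only convex strategy sets. By Proposition 1, extending it to players with a real binary choice requires a further assumption involving the payoffs.
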